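# Near-optimal convergence estimates for quadratic-like functions: communication depends only on the non-quadratic part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $M$ devices that minimize a convex $L$-smooth function using $K$ communication rounds and $T$ stochastic gradients each. The function is a quadratic plus a convex $\varepsilon L$-smooth remainder. Sadchikov et al. bounded the price of rare communication for Local SGD on this class. We give a local method that lowers this price from $\frac{\sigma^2}{\mu T}\cdot\frac{\varepsilon\kappa}{K}$ to $\frac{\sigma^2}{\mu T}\big(1+\frac1{\sqrt{\varepsilon\kappa}}\big)^{-cK}$ in the strongly convex case, where $\kappa=L/\mu$. In the convex case it lowers the price from $\big(\frac{\varepsilon L\sigma^2D^4}{TK}\big)^{1/3}$ to $\min\big\{\frac{\varepsilon LD^2}{K^2},\frac{\sigma D}{\sqrt T}\big\}$. The remaining terms are accelerated, and the results hold under strong growth noise. Lower bounds for zero-respecting methods match every term up to factors of $\log M$, which for $\mu>0$ also enter the exponents. We also sharpen the estimate for unmodified Local SGD.

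## 1 Introduction

### 1.1 General Words

In federated learning, a message usually costs far more than a gradient. Local methods therefore let every device take many steps between synchronizations. On quadratic objectives this loses nothing (Woodworth et al., 2020). On general smooth convex objectives, no method does much better than the better of minibatching and using a single device (Woodworth et al., 2021).

Sadchikov, Beznosikov and Gasnikov proposed a parameter $\varepsilon\in[0,1]$, the *quadraticity*, that connects these two extremes. This paper determines what can be gained when $\varepsilon$ is small.

### 1.2 Problem Formulation

The goal is to minimize $F:\mathbb R^d\to\mathbb R$, which has a minimizer $x_*$ and minimum $F_*$. In each of $K$ rounds, each of $M$ devices makes at most $H$ sequential queries, and then the devices communicate. We set $T=KH$.

A query at $x$ returns a fresh unbiased estimate $G(x)$ of $\nabla F(x)$ with variance at most $\sigma^2+\rho\|\nabla F(x)\|^2$. The objective has the form $F=Q+R$, where $Q$ is quadratic and $R$ is $\varepsilon L$-smooth; Section 3 gives the exact assumptions. A method knows the numerical parameters, including bounds $D\geqslant\|x_0-x_*\|$ and $\Delta\geqslant F(x_0)-F_*$. It has no separate access to $Q$ or $R$.

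*Local SGD* performs $x^m_{t+1}=x^m_t-\gamma G(x^m_t)$ on device $m$ and averages the iterates every $H$ steps. Our method is built from the following standard accelerated routine, which takes a gradient oracle $\mathcal G$.

**Algorithm 1.** $\mathrm{Pass}(\mathcal G,v_0,\eta,n)$

1. Put $z_0=v_0$, $a_t=\eta t$, $S_t=\eta t(t+1)/2$ and $\tau_t=a_t/S_t$.
2. For $t=1,\dots,n$, set
$$u_t=(1-\tau_t)v_{t-1}+\tau_tz_{t-1},\qquad z_t=z_{t-1}-a_t\mathcal G(u_t),\qquad v_t=(1-\tau_t)v_{t-1}+\tau_tz_t.$$
3. Return the last point $v_n$ and the mean query $\bar u=S_n^{-1}\sum_ta_tu_t$.

Fix
$$s=\sqrt{MH},\qquad b=\lceil12(1+\rho)\rceil,\qquad n=\lfloor H/b\rfloor,\qquad\theta=1/2160,$$
and let $G_b(x)$ be the mean of $b$ answers at $x$. The procedure $\mathrm{Step}(w,y,\lambda)$ takes two rounds.

- In the first round, the devices compute the mean $\hat g$ of $MH$ answers at $w$.
- In the second, each device runs $\mathrm{Pass}\big(\mathcal G,0,\frac1{\theta\lambda n^2},n\big)$ with the **dilated oracle**
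$$\mathcal G(v)=\tfrac1sG_b(w+sv)+\big(1-\tfrac1s\big)\hat g+\lambda(w+v-y).\tag{1}$$

The output is $w$ plus the average of the devices' vectors $\bar u$.

**Algorithm 2.** Dilated Local SGD, with parameter $\lambda>0$ and $z_0=x_0$. For $k=1,\dots,J$:

1. Put $w_0=y_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}z_{k-1}$.
2. For $j=1,\dots,8$, put $w_j=\mathrm{Step}(w_{j-1},y_k,\lambda n^{(8-j)/4})$. Set $x_k=w_8$.
3. Put $z_k=z_{k-1}-\frac k{4\lambda}\hat g_k$, where $\hat g_k$ is the mean of $MH$ answers at $x_k$.

The output is $x_J$. One iteration takes 17 rounds.

### 1.3 Related Work

Local SGD on convex problems was analyzed by Stich (2019), Khaled et al. (2020) and Woodworth et al. (2020). Glasgow et al. (2022) proved a matching lower bound. Yuan and Ma (2020) obtained faster rates under a Lipschitz Hessian, which we do not assume.

The closest work is the manuscript of Sadchikov, Beznosikov and Gasnikov and its extended version (Sadchikov et al., 2024). To our knowledge, the latter has the best previous estimates in terms of $\varepsilon$. For $\rho>0$ it requires $\mu>0$ and
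$$\gamma\leqslant\min\Big\{\frac\mu{3\rho L^2},\ \sqrt{\frac\mu{6(\mu+\varepsilon L)H\rho L^2}}\Big\}.\tag{2}$$
Recent minimax results treat variational inequalities with growing noise (Novoselov et al., 2026a) and minimization under interpolation (Novoselov et al., 2026b). The second paper considers exactly quadratic and general convex objectives as separate classes.

**Table 1: Comparison of rates.** Constants and logarithms are omitted. Every rate also contains the statistical term, which is $\sigma D/\sqrt{MT}$ for $\mu=0$ and $\sigma^2/(\mu MT)$ for $\mu>0$. The quantity $N$ is defined in (3) and is of order $T$ when $\rho=0$.

| Reference | Noise | Convexity | Optimization term | Communication term |
|---|---|---|---|---|
| Woodworth et al. (2020), only $\varepsilon=0$ | $\rho=0$ | $\mu=0$ | $\frac{LD^2}{T^2}$ | $0$ |
| Woodworth et al. (2021) | $\rho=0$ | $\mu=0$ | $\frac{LD^2}{T^2}$ | $\min\{\frac{LD^2}{K^2},\frac{\sigma D}{\sqrt T}\}$ |
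| Sadchikov et al. (2024) | $\rho=0$ | $\mu=0$ | $\frac{LD^2}T$ | $(\frac{\varepsilon L\sigma^2D^4}{TK})^{1/3}$ |
| Sadchikov et al. (2024) | $\rho=0$ | $\mu>0$ | $LD^2e^{-cT/\kappa}$ | $\frac{\sigma^2}{\mu T}\cdot\frac{\varepsilon\kappa}K$ |
| **Theorem 2** | any $\rho$ | $\mu=0$ | $\frac{LD^2}{N^2}$ | $\min\{\frac{\varepsilon LD^2}{K^2},\frac{\sigma D}{\sqrt T}\}$ |
| **Theorem 1** | any $\rho$ | $\mu>0$ | $\Delta e^{-cN/\sqrt\kappa}$ | $\frac{\sigma^2}{\mu T}(1+\frac1{\sqrt{\varepsilon\kappa}})^{-cK}$ |

Several of our tools come from earlier work.

- Algorithm 1 is the method of Lan (2012). Acceleration under strong growth is due to Vaswani et al. (2019), and our restarts follow Ghadimi and Lan (2013). Bounding a mean gradient by telescoping goes back to Polyak and Juditsky (1992).
- The outer loop of Algorithm 2 is the scheme of Monteiro and Svaiter (2013). Kovalev et al. (2022) and Bylinkin et al. (2024) use such loops under Hessian similarity.
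- Local models corrected by a global gradient appear in Shamir et al. (2014) and Woodworth et al. (2023). Bullins et al. (2021) solve local quadratic models with an extra Hessian-vector oracle.
- Geometric sequences of regularizers were used by Allen-Zhu (2018). A single-device phase before a parallel phase is used by Novoselov et al. (2026a).
- The lower bounds adapt the chain of Nesterov (2004), the rare-progress oracle of Arjevani et al. (2019) and Woodworth et al. (2021), and the Bernoulli masking of Novoselov et al. (2026a,b).

### 1.4 Specifics of the Quadratic Case

Earlier analyses use the fact that the gradient of a quadratic commutes with averaging. A remainder breaks this property, and the noise of each device then creates a bias that averaging cannot remove.

We use a second property: the Hessian $A$ of a quadratic is the same at every scale. For any $s\geqslant1$, the quotient $(\nabla F(w+sv)-\nabla F(w))/s$ is within $\varepsilon L\|v\|$ of $Av$. This error does not grow with $s$, while the additive noise is divided by $s$. With $s=\sqrt{MH}$, one query has no more additive noise than the minibatch of a whole round.

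Dilation does not reduce the noise that is proportional to the gradient. The eight decreasing regularizers in Algorithm 2 handle that part without a logarithmic loss.

## 2 Contributions

The paper has three contributions.

a) We obtain accelerated rates in which the communication term depends on $\varepsilon L$ in place of $L$, for arbitrary $\sigma$ and $\rho$. This is the main result.

b) We show that these rates are nearly optimal.

c) We improve the estimate for Local SGD itself.

Throughout, $c$ and $C$ are positive universal constants whose values may change. Put
$$N=\min\Big\{K+\frac T{1+\rho},\ \frac{MT}{1+\rho}\Big\}\geqslant\frac T{1+\rho}.\tag{3}$$
The methods in Theorems 1 and 2 are explicit combinations of the routines above, described in Sections 5.4 and 5.5.

**Theorem 1.** Let Assumptions 1–3 hold with $\mu>0$, and let $K\geqslant60$. There is a method whose output satisfies
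$$\mathbb EF(\hat x)-F_*\leqslant C\left[\Delta e^{-cN/\sqrt\kappa}+\frac{\sigma^2}{\mu MT}+\min\Big\{\Delta,\frac{\sigma^2}{\mu T}\Big\}\Big(1+\frac1{\sqrt{\varepsilon\kappa}}\Big)^{-cK}\right].\tag{4}$$
For $\varepsilon=0$ the last term is zero.

Once $K$ exceeds a universal constant, the binomial theorem bounds the last term by $C\varepsilon\kappa\sigma^2/(\mu TK^2)$. This gains a factor $K$ over the earlier communication term. For $K\gg\sqrt{\varepsilon\kappa}$ the gain is exponential.

**Theorem 2.** Let Assumptions 1–3 hold with $\mu=0$, and let $K\geqslant17$. There is a method whose output satisfies
$$\mathbb EF(\hat x)-F_*\leqslant C\left[\frac{LD^2}{N^2}+\frac{\sigma D}{\sqrt{MT}}+\min\Big\{\frac{\varepsilon LD^2}{K^2},\frac{\sigma D}{\sqrt T}\Big\}\right].\tag{5}$$

Since $\min\{x,y\}\leqslant x^{1/3}y^{2/3}$, the last term is at most $K^{-1/3}$ times the term of Sadchikov et al. (2024). For example, take $L=D=\sigma=1$, $\rho=0$, $\varepsilon=1/K$, $T=K^4$ and $M=K^2$. Both earlier convex bounds in Table 1 that apply give $K^{-2}$, while (5) gives $K^{-3}$.

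A method started at $x_0=0$ is *zero-respecting* if each query, and the output, is supported on coordinates where some answer already available to it was nonzero. All methods in this paper have this property.

**Theorem 3.** Put $\chi=3+\ln M$. For any values of the parameters and any zero-respecting method, there is a problem in some finite dimension that satisfies Assumptions 1–3 and on which the following holds.

a) If $\mu>0$ and $\kappa\geqslant2$, then
$$\mathbb EF(\hat x)-F_*\geqslant c\left[\Delta e^{-C\chi N/\sqrt\kappa}+\min\Big\{\Delta,\frac{\sigma^2}{\mu MT}\Big\}+\min\Big\{\Delta,\frac{\sigma^2}{\chi\mu T}\Big\}\Big(1+\frac1{\sqrt{\varepsilon\kappa}}\Big)^{-C\chi K}\right].$$

b) If $\mu=0$, then
$$\mathbb EF(\hat x)-F_*\geqslant c\min\left\{LD^2,\ \frac{LD^2}{\chi^2N^2}+\frac{\sigma D}{\sqrt{MT}}+\min\Big\{\frac{\varepsilon LD^2}{\chi^2K^2},\frac{\sigma D}{\sqrt{\chi T}}\Big\}\right\}.$$

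c) In the last term of a) and of b), one may replace $(\chi,T)$ by $(1,\sqrt M\,T)$.

The cap $LD^2$ is attained by returning $x_0$. Part c) removes the logarithmic gap from the number of rounds needed for linear speedup.

**Corollary 1.** Let $\varepsilon,\sigma>0$, let $\kappa\geqslant2$ if $\mu>0$, and let $T$ be large enough given the other parameters. Error within a constant factor of the statistical term is reached with $K=O(K_*)$ rounds, where
$$K_*=1+\frac{\ln M}{\ln(1+1/\sqrt{\varepsilon\kappa})}\quad(\mu>0),\qquad K_*=1+\sqrt{\frac{\varepsilon LD}\sigma}\,(MT)^{1/4}\quad(\mu=0).$$
Conversely, fix a constant $C_1\geqslant1$ and let $M\geqslant CC_1^4$. A zero-respecting method whose error is always within a factor $C_1$ of the statistical term needs $K=\Omega(K_*)$.

For $\varepsilon\kappa\geqslant1$ this is $\sqrt{\varepsilon\kappa}\,\ln M$ rounds. The earlier estimate requires $\varepsilon\kappa M$.

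**Theorem 4.** Let Assumptions 1–3 hold, and run Local SGD with $\gamma\leqslant\frac1{4L(1+3\rho)}$. Let $\bar x_t$ be the mean of the local iterates. Put $\varepsilon_*=\min\{\varepsilon,\varepsilon^2\kappa\}$, with $\varepsilon_*=\varepsilon$ if $\mu=0$, and
$$\phi=\frac1M+\min\{1,\,2\gamma\varepsilon_*L(H-1)\}.$$
Then
$$\mathbb E\|\bar x_T-x_*\|^2\leqslant\Big(1-\frac{\gamma\mu}2\Big)^TD^2+\frac{4\gamma\sigma^2\phi}\mu\qquad(\mu>0),$$
$$\mathbb EF\Big(\frac1T\sum_{t<T}\bar x_t\Big)-F_*\leqslant\frac{D^2}{\gamma T}+2\gamma\sigma^2\phi\qquad(\mu\geqslant0).$$

Up to constants, this replaces $\varepsilon$ by $\min\{\varepsilon,\varepsilon^2\kappa\}$ in the theorem of Sadchikov, Beznosikov and Gasnikov. It also removes restriction (2) and covers $\mu=0$ with $\rho>0$.

## 3 Settings

**Assumption 1.** $F$ attains its minimum and is $\mu$-convex and $L$-smooth, with $\mu\geqslant0$. That is, for all $x,y$,
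$$\tfrac\mu2\|x-y\|^2\leqslant F(y)-F(x)-\langle\nabla F(x),y-x\rangle\leqslant\tfrac L2\|x-y\|^2.$$

**Assumption 2.** Each query uses an independent sample, and for all $x$,
$$\mathbb EG(x)=\nabla F(x),\qquad\mathbb E\|G(x)-\nabla F(x)\|^2\leqslant\sigma^2+\rho\|\nabla F(x)\|^2.$$

**Assumption 3.** $F=Q+R$, where $Q$ is a convex quadratic with Hessian $A$, and $R$ is convex and $\varepsilon L$-smooth for some $\varepsilon\in[0,1]$.

With $\varepsilon=1$ and $Q=0$, Assumption 3 always holds.

**Corollary 2.** Write $\delta=\varepsilon L$. Then $(\mu-\delta)I\preceq A\preceq LI$, and for all $x,y$,
$$\|\nabla F(x)-\nabla F(y)-A(x-y)\|\leqslant\delta\|x-y\|.\tag{6}$$

*Proof.* The vector in (6) is $\nabla R(x)-\nabla R(y)$. Its inner product with $x-y$ lies in $[0,\delta\|x-y\|^2]$. □

## 4 Discussion

Bounds (4) and (5) separate three resources. The full smoothness $L$ determines the sequential depth, the noise $\sigma$ determines the total number of samples, and only $\varepsilon L$ enters the communication term.

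For $\mu=0$ and $M\geqslant2$, the last term of (5) is necessary up to $\log^2M$ even for arbitrary randomized methods. This follows from Theorem 1 of Woodworth et al. (2021), applied with smoothness $\varepsilon L$ and $Q=0$. Our contribution is to attain that term when an unknown and much stiffer quadratic is added.

The results have the following limitations.

- Theorems 1 and 2 concern a modified method. Some modification is necessary, because at $\varepsilon=1$ the lower bound of Glasgow et al. (2022) rules out (5) for Local SGD. The constants are very large, and we make no claim about practical performance.
- Dilated queries lie far from the current iterate, so we rely on Assumptions 2 and 3 holding globally.
- Theorem 3 is proved for zero-respecting methods and leaves gaps in $\log M$. One of its oracles satisfies Assumption 2 without being the gradient of a smooth sample loss.

## References

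Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.

B. Bullins, K. K. Patel, O. Shamir, N. Srebro, B. Woodworth. A stochastic Newton algorithm for distributed convex optimization. arXiv:2110.02954, 2021.

D. Bylinkin, K. Degtyarev, A. Beznosikov. Accelerated stochastic extragradient: mixing Hessian and gradient similarity to reduce communication in distributed and federated learning. arXiv:2409.14280, 2024.

S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.* 23(4), 2013.

M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.

A. Khaled, K. Mishchenko, P. Richtárik. Tighter theory for Local SGD on identical and heterogeneous data. AISTATS, 2020.

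D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

G. Lan. An optimal method for stochastic composite optimization. *Math. Program.* 133, 2012.

R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23(2), 2013.

Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026a.

K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026b.

B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30(4), 1992.

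A. Sadchikov, A. Beznosikov, A. Gasnikov. Enhancing the convergence estimation of Local SGD for quadratic-like functions. Manuscript.

A. Sadchikov, S. Chezhegov, A. Beznosikov, A. Gasnikov. Local SGD for near-quadratic problems: improving convergence under unconstrained noise conditions. arXiv:2409.10478, 2024.

O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

S. Stich. Local SGD converges fast and communicates little. ICLR, 2019.

S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

B. Woodworth, K. K. Patel, S. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, N. Srebro. Is Local SGD better than minibatch SGD? ICML, 2020.

B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

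B. Woodworth, K. Mishchenko, F. Bach. Two losses are better than one: faster optimization using a cheaper proxy. arXiv:2302.03542, 2023.

H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS, 2020.

## 5 Proofs

### 5.1 Notation

We write $\delta=\varepsilon L$, $\bar\sigma=\sigma/\sqrt{MH}$ and $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The *gap* of a random point $x$ is $\mathbb EF(x)-F_*$.

All iterates of our methods have finite second moments. Bounds in $\|\cdot\|_{\mathbb E}$ stated for fixed inputs extend to random inputs by conditioning and Minkowski's inequality.

If $n\geqslant1$, then $\rho/H\leqslant1/n$. Hence the error $\xi=\hat g-\nabla F(w)$ of a full-round minibatch satisfies
$$\mathbb E\|\xi\|^2\leqslant\bar\sigma^2+\frac{\|\nabla F(w)\|^2}{Mn}.\tag{7}$$

### 5.2 Technical lemmas

**Lemma 1.** Let $\Phi$ be convex and $\ell$-smooth, with minimizer $v_*$. Run Algorithm 1 for any number $n\geqslant1$ of steps with $\eta\leqslant1/(6\ell)$, and put $\bar g=S_n^{-1}\sum_ta_t\nabla\Phi(u_t)$.

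a) Suppose $\mathcal G(v)$ is unbiased for $\nabla\Phi(v)$ with variance at most $\nu^2+\frac14\|\nabla\Phi(v)\|^2$. Put $W^2=\mathbb E\|v_0-v_*\|^2+2\nu^2\eta^2n^3$. Then
$$\mathbb E\Phi(v_n)-\Phi(v_*)\leqslant\frac{W^2}{\eta n^2},\qquad\|u_t-v_*\|_{\mathbb E}\leqslant W,\qquad\|\bar g\|_{\mathbb E}\leqslant\frac{6W}{\eta n^2}.$$

b) Suppose instead that the run is deterministic and each gradient has error of norm at most $\zeta$. Then
$$\|\bar g\|\leqslant\frac{4\|v_0-v_*\|}{\eta n^2}+3\zeta.$$

*Proof.* Write $g_t=\nabla\Phi(u_t)$ and $\mathcal G_t=\mathcal G(u_t)=g_t+\zeta_t$. Define
$$P_t=S_t(\Phi(v_t)-\Phi(v_*))+\tfrac12\|z_t-v_*\|^2.$$
We have $v_t=u_t-\tau_ta_t\mathcal G_t$ and $\ell a_t^2/S_t\leqslant1/3$. Smoothness therefore gives
$$S_t\Phi(v_t)\leqslant S_t\Phi(u_t)-a_t^2\langle g_t,\mathcal G_t\rangle+\tfrac16a_t^2\|\mathcal G_t\|^2.$$
Since $a_t(z_{t-1}-v_*)=a_t(u_t-v_*)+S_{t-1}(u_t-v_{t-1})$, convexity gives
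$$a_t\langle g_t,z_{t-1}-v_*\rangle\geqslant S_t(\Phi(u_t)-\Phi(v_*))-S_{t-1}(\Phi(v_{t-1})-\Phi(v_*)).$$
Expanding $\|z_t-v_*\|^2$ and combining these inequalities,
$$\begin{aligned}P_t-P_{t-1}&\leqslant-a_t\langle\zeta_t,z_{t-1}-v_*\rangle-a_t^2\langle g_t,\mathcal G_t\rangle+\tfrac23a_t^2\|\mathcal G_t\|^2\\&=-a_t\langle\zeta_t,z_t-v_*\rangle-\tfrac13a_t^2\|\mathcal G_t\|^2.\end{aligned}\tag{8}$$

a) The first line of (8) has conditional mean at most $a_t^2(\frac23\nu^2-\frac16\|g_t\|^2)$. As $\sum_ta_t^2\leqslant\eta^2n^3$,
$$\mathbb EP_t+\tfrac16\sum_{i\leqslant t}a_i^2\,\mathbb E\|g_i\|^2\leqslant\tfrac12\mathbb E\|v_0-v_*\|^2+\tfrac23\nu^2\eta^2n^3\leqslant\tfrac12W^2.$$
This proves the first claim, because $S_n\geqslant\eta n^2/2$. It also gives $\|z_t-v_*\|_{\mathbb E}\leqslant W$. The second claim follows, since $u_t$ is a fixed convex combination of $z_0,\dots,z_{t-1}$.

By orthogonality of martingale differences and the same display,
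$$\mathbb E\Big\|\sum_ta_t\zeta_t\Big\|^2\leqslant\nu^2\eta^2n^3+\tfrac14\sum_ta_t^2\,\mathbb E\|g_t\|^2\leqslant W^2.$$
The identity $S_n\bar g=z_0-z_n-\sum_ta_t\zeta_t$ now gives $S_n\|\bar g\|_{\mathbb E}\leqslant3W$.

b) Put $Z=\max_t\|z_t-v_*\|$. The second line of (8) gives $Z^2\leqslant\|v_0-v_*\|^2+2S_n\zeta Z$, so $Z\leqslant\|v_0-v_*\|+2S_n\zeta$. The identity for $S_n\bar g$ then gives $S_n\|\bar g\|\leqslant2\|v_0-v_*\|+3S_n\zeta$. □

**Lemma 2 (the dilated model).** Fix $w$, $y$, $\lambda\geqslant0$ and $\hat g=\nabla F(w)+\xi$. Define
$$f_\lambda(x)=F(x)+\tfrac\lambda2\|x-y\|^2,\qquad h(v)=\nabla f_\lambda(w)+(A+\lambda I)v,$$
$$\Phi(v)=s^{-2}F(w+sv)+(1-\tfrac1s)\langle\hat g,v\rangle+\tfrac\lambda2\|w+v-y\|^2.$$
Then $\Phi$ is $(\mu+\lambda)$-convex and $(L+\lambda)$-smooth, and
$$\|\nabla f_\lambda(w+v)-h(v)\|\leqslant\delta\|v\|,\qquad\|\nabla\Phi(v)-h(v)\|\leqslant\delta\|v\|+\|\xi\|.\tag{9}$$
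The oracle (1) satisfies the hypothesis of Lemma 1a with
$$\nu=\bar\sigma+\|\nabla\Phi(0)\|+\|\nabla F(w)\|\leqslant\bar\sigma+2\|\nabla F(w)\|+\lambda\|w-y\|+\|\xi\|.\tag{10}$$

*Proof.* The convexity and smoothness constants, and unbiasedness, are immediate. Put $\pi(v)=(\nabla F(w+sv)-\nabla F(w))/s$. Then
$$\nabla\Phi(v)=\nabla f_\lambda(w)+(1-\tfrac1s)\xi+\pi(v)+\lambda v.$$
Together with (6), this gives (9) and the inequality in (10).

Convexity of $F$ gives $\langle\pi(v),v\rangle\geqslant0$, so
$$\|\pi(v)\|\leqslant\|\pi(v)+\lambda v\|\leqslant\|\nabla\Phi(v)\|+\|\nabla\Phi(0)\|.$$
The variance of (1) is therefore at most
$$\frac{\sigma^2+\rho\|\nabla F(w+sv)\|^2}{s^2b}\leqslant\bar\sigma^2+\frac{3\rho}b\Big(\|\nabla\Phi(v)\|^2+\|\nabla\Phi(0)\|^2+\|\nabla F(w)\|^2\Big).$$
Finally, $3\rho/b\leqslant1/4$. □

Let $x_\lambda$ denote the minimizer of $f_\lambda$.

**Lemma 3.** Suppose $n\geqslant1$ and $\theta\lambda\geqslant\max\{\delta,6(L+\lambda)/n^2\}$. Then $w^+=\mathrm{Step}(w,y,\lambda)$ satisfies
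$$\|\nabla f_\lambda(w^+)\|_{\mathbb E}\leqslant60\left[\theta\lambda\|w-x_\lambda\|+\frac{\|\nabla F(w)\|+\lambda\|w-y\|}{\sqrt n}+\bar\sigma\right].$$

*Proof.* Condition on $\xi$. By (9), $\|\nabla\Phi(x_\lambda-w)\|\leqslant2\delta\|x_\lambda-w\|+\|\xi\|$. Since $\Phi$ is $\lambda$-convex and $\delta\leqslant\lambda$, its minimizer satisfies
$$\|v_*\|\leqslant3\|w-x_\lambda\|+\|\xi\|/\lambda.$$
Lemma 1a applies with $1/(\eta n^2)=\theta\lambda$ and
$$\|v_*\|\leqslant W\leqslant\|v_*\|+\frac{\sqrt2\,\nu}{\theta\lambda\sqrt n}.$$
In particular, $\|u_t\|_{\mathbb E}\leqslant2W$ and $\|\bar u\|_{\mathbb E}\leqslant2W$.

The map $h$ is affine, so $h(\bar u)=S_n^{-1}\sum_ta_th(u_t)$. Lemma 1a and (9) give
$$\|h(\bar u)\|_{\mathbb E}\leqslant6\theta\lambda W+2\delta W+\|\xi\|.$$
The bounds on $\bar u$ and $h(\bar u)$ persist after averaging over devices. Using (9) once more,
$$\|\nabla f_\lambda(w^+)\|_{\mathbb E}\leqslant10\theta\lambda W+\|\xi\|\leqslant30\theta\lambda\|w-x_\lambda\|+11\|\xi\|+\frac{15\nu}{\sqrt n}.$$
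Insert (10) and remove the conditioning using (7). The resulting coefficients of $\bar\sigma$ and $\|\nabla F(w)\|/\sqrt n$ are at most $41$ and $56$. □

**Lemma 4 (a proximal step in 16 rounds).** Suppose $n\geqslant\theta^{-4}$ and $\theta\lambda\geqslant\delta+12L/n^2$. Let $x=w_8$ be produced from $w_0=y$ by line 2 of Algorithm 2. Then
$$\|\nabla F(x)\|_{\mathbb E}\leqslant3\lambda\|y-x_*\|+3\bar\sigma/\theta,\tag{11}$$
$$2\lambda\,\mathbb E\langle\nabla F(x),y-x\rangle\geqslant\mathbb E\|\nabla F(x)\|^2-\bar\sigma^2/\theta^2.\tag{12}$$

*Proof.* Put $\lambda_j=\lambda n^{(8-j)/4}$ for $0\leqslant j\leqslant8$. Each $\lambda_j$ satisfies the hypothesis of Lemma 3.

Adding the optimality inequalities for two values of the regularizer shows that $\|y-x_\lambda\|$ is nonincreasing in $\lambda$. Hence
$$\|y-x_{\lambda_j}\|\leqslant\|y-x_\lambda\|\leqslant\|y-x_*\|.$$
Set $B=\|y-x_\lambda\|+\bar\sigma/(\theta\lambda)$. We show by induction that
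$$\|w_j-y\|_{\mathbb E}\leqslant2B,\qquad\|\nabla F(w_j)\|_{\mathbb E}\leqslant3\lambda_jB.\tag{13}$$
For $j=0$, we have $\|\nabla F(y)\|=\|\nabla f_\lambda(y)\|\leqslant(L+\lambda)B\leqslant2\lambda_0B$.

Assume (13) for $j-1$. Note that $\lambda_{j-1}/\sqrt n=\lambda_jn^{-1/4}\leqslant\theta\lambda_j$ and $\bar\sigma\leqslant\theta\lambda_jB$. Lemma 3 gives
$$\|\nabla f_{\lambda_j}(w_j)\|_{\mathbb E}\leqslant60(3+5+1)\theta\lambda_jB=\lambda_jB/4.\tag{14}$$
Strong convexity yields $\|w_j-x_{\lambda_j}\|_{\mathbb E}\leqslant B/4$, which proves the first part of (13). The second part follows from $\nabla F(w_j)=\nabla f_{\lambda_j}(w_j)-\lambda_j(w_j-y)$. Taking $j=8$ proves (11).

Now let $r=\nabla f_\lambda(x)=\nabla F(x)-\lambda(y-x)$. Strong convexity gives $\lambda\|y-x_\lambda\|\leqslant\lambda\|y-x\|+\|r\|$. Substituting this in (14) with $j=8$,
$$3\|r\|_{\mathbb E}\leqslant\lambda\|y-x\|_{\mathbb E}+\bar\sigma/\theta.$$
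Thus $\mathbb E\|r\|^2\leqslant\lambda^2\mathbb E\|y-x\|^2+\bar\sigma^2/\theta^2$. Expanding $\|r\|^2$ gives (12). □

**Lemma 5.** Under the hypotheses of Lemma 4, if $\mathbb E\|x_0-x_*\|^2\leqslant D^2$, then Algorithm 2 satisfies
$$\mathbb EF(x_J)-F_*\leqslant\frac{4\lambda D^2}{J^2}+\frac{J\bar\sigma^2}{\theta^2\lambda}.$$

*Proof.* Put $a_k=k/(4\lambda)$, $S_k=k(k+1)/(8\lambda)$, $g_k=\nabla F(x_k)$ and
$$P_k=S_k(F(x_k)-F_*)+\tfrac12\|z_k-x_*\|^2.$$
The definition of $y_k$ gives
$$a_k(z_{k-1}-x_*)=S_k(y_k-x_k)+S_{k-1}(x_k-x_{k-1})+a_k(x_k-x_*).$$
Take the inner product with $g_k$ and apply convexity to the last two terms. By (7), $\mathbb E\|\hat g_k\|^2\leqslant2\mathbb E\|g_k\|^2+\bar\sigma^2$. Expanding $\|z_k-x_*\|^2$, we obtain
$$\mathbb E[P_k-P_{k-1}]\leqslant-S_k\mathbb E\langle g_k,y_k-x_k\rangle+a_k^2\mathbb E\|g_k\|^2+\tfrac12a_k^2\bar\sigma^2\leqslant\frac{S_k\bar\sigma^2}{\theta^2\lambda}.$$
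The last step uses (12) and $a_k^2\leqslant S_k/(2\lambda)$. Sum over $k$ and divide by $S_J$. □

### 5.3 Other Lemmas

Say that a method has *type* $(\ell,\nu)$ if, for every $k\geqslant1$ and every start with $\mathbb E\|x_0-x_*\|^2\leqslant D^2$, it can be tuned so that $k$ iterations give gap at most
$$C\big(\ell D^2/k^2+\nu D/\sqrt k\big).$$
We use three such methods. Here $b'=\lceil b/(MH)\rceil$.

| Method | $\ell$ | $\nu^2$ | Iterations in $K$ rounds |
|---|---|---|---|
| *Single*: Algorithm 1 on $F$, one device, oracle $G_b$ | $L$ | $\sigma^2/b$ | $\lfloor T/b\rfloor$ |
| *Minibatch*: Algorithm 1 on $F$, each gradient averaged over $b'$ full rounds | $L$ | $\bar\sigma^2/b'$ | $\lfloor K/b'\rfloor$ |
| *Dilated*: Algorithm 2, for $n\geqslant\theta^{-4}$ | $\delta+L/n^2$ | $\bar\sigma^2$ | $\lfloor K/17\rfloor$ |

The first two rows return the last point and follow from Lemma 1a with $\eta=\min\{1/(6L),D/(\nu k^{3/2})\}$. The third follows from Lemma 5 with $\theta\lambda=\delta+12L/n^2+\bar\sigma k^{3/2}/D$.

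If $n<\theta^{-4}$, then $H\lesssim1+\rho$. Otherwise $H\geqslant1+\rho$. Definition (3) therefore gives
$$N\asymp K/b'\quad\text{if }n<\theta^{-4},\qquad N\asymp T/b\asymp nK\quad\text{if }n\geqslant\theta^{-4}.\tag{15}$$

**Lemma 6 (restarts).** Let $\mu>0$ and $k\geqslant1$. From a start with gap at most $E$, a restarted method of type $(\ell,\nu)$ uses at most $k$ iterations to reach gap
$$CE\exp\Big(-\frac{ck}{\sqrt{1+\ell/\mu}}\Big)+\frac{C\nu^2}{\mu k}.$$

*Proof.* A gap bound $E'$ allows $D^2=2E'/\mu$. By Young's inequality, a run of length $i\geqslant k_1:=\lceil C\sqrt{1+\ell/\mu}\,\rceil$ then gives the new bound $E'/8+C\nu^2/(\mu i)$.

If $k<2k_1$, return the start. Otherwise make $\lfloor k/(2k_1)\rfloor$ runs of length $k_1$. Follow them by runs of lengths $k_1,2k_1,4k_1,\dots$ for as long as this second group totals at most $k/2$.

The last run has length at least $k/8$. The run $j$ places before it has length at least $2^{-j}k/8$, and its noise term is multiplied by $8^{-j}$. The noise terms thus sum to $O(\nu^2/(\mu k))$. The initial gap is multiplied by at most $8^{-\lfloor k/(2k_1)\rfloor}$. □

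The next lemma is needed only when $\varepsilon\kappa$ is small.

**Lemma 7.** Let $\mu>0$, $\delta\leqslant\mu/40$ and $n\geqslant n_1:=\lceil16\sqrt\kappa\,\rceil$. Put $i_*=\lfloor n/n_1\rfloor$ and $\omega=\max\{2^{-i_*},\varepsilon\kappa,M^{-1/2}\}$. In two rounds one can pass from $w$ to a point $w^+$ with
$$\|\nabla F(w^+)\|_{\mathbb E}\leqslant C\omega\|\nabla F(w)\|+C\bar\sigma.$$

*Proof.* Compute $\hat g$ in the first round and condition on it. Use the model of Lemma 2 with $\lambda=0$. In the second round, every device runs $i_*$ passes of length $n_1$ with $\eta=40/(\mu n_1^2)\leqslant1/(6L)$. Pass $i$ starts at $v^{i-1}$, and its mean query is $v^i$, with $v^0=0$. Let $\bar v$ be the average of $v^{i_*}$ over devices, and put $w^+=w+\bar v$.

Write $r_i=A(v^i-v_*)$. Corollary 2 gives $A\succeq\frac\mu2I$ and
$$\|\nabla\Phi(v)-A(v-v_*)\|\leqslant\delta\|v-v_*\|.\tag{16}$$
Also $\|v_*\|\leqslant\|\nabla\Phi(0)\|/\mu\leqslant\nu/\mu$, so $\|r_0\|\leqslant2\nu$.

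*Second moments.* For pass $i$, the quantity $W$ of Lemma 1a satisfies $W_i\leqslant(2\|r_{i-1}\|_{\mathbb E}+C\nu)/\mu$. That lemma and (16) give
$$\|r_i\|_{\mathbb E}\leqslant\big(\tfrac{6\mu}{40}+\delta\big)W_i\leqslant\tfrac12\|r_{i-1}\|_{\mathbb E}+C\nu.$$
Hence $\|r_i\|_{\mathbb E}\lesssim\nu$ and $W_i\lesssim\nu/\mu$ for all $i$. It follows that $\|\bar v\|_{\mathbb E}\lesssim\nu/\mu$.

*Means.* The updates of Algorithm 1 are linear. By (16), the expected iterates form a deterministic pass on the quadratic $\frac12\langle A(v-v_*),v-v_*\rangle$, with gradient errors at most $\delta W_i\lesssim\varepsilon\kappa\nu$. Lemma 1b gives
$$\|\mathbb Er_i\|\leqslant\tfrac15\|\mathbb Er_{i-1}\|+C\varepsilon\kappa\nu.$$

*Averaging.* Given $\hat g$, the devices are independent and identically distributed. Therefore
$$\|A(\bar v-v_*)\|_{\mathbb E}\leqslant\|\mathbb Er_{i_*}\|+M^{-1/2}\|r_{i_*}\|_{\mathbb E}\lesssim\omega\nu.$$
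We have $h(\bar v)=h(v_*)+A(\bar v-v_*)$, and (9) gives $\|h(v_*)\|\leqslant\delta\|v_*\|+\|\xi\|$. Applying (9) at $\bar v$ yields
$$\|\nabla F(w^+)\|_{\mathbb E}\leqslant C\omega\nu+\|\xi\|.$$
Now use (10), and remove the conditioning with (7). □

### 5.4 Proof of Theorem 1

*Proof.* Suppose first that $n<\theta^{-4}$. If $K<b'$, then $N\lesssim1$ by (15), and $x_0$ already satisfies (4). Otherwise apply Lemma 6 to *Minibatch*, which gives the first two terms of (4).

Now let $n\geqslant\theta^{-4}$, so that $N\asymp nK$. We use up to three phases, each of at most $K'=\lfloor K/3\rfloor\geqslant20$ rounds.

*The first phase* runs restarted *Single* if $\Delta>\sigma^2/(\mu T)$, and does nothing otherwise. By Lemma 6, the gap is then at most
$$E_1=C\Delta e^{-cN/\sqrt\kappa}+C\min\Big\{\Delta,\frac{\sigma^2}{\mu T}\Big\}\lesssim\Delta.$$

*The last phase* runs restarted *Dilated*. It turns a gap bound $E$ into
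$$CE\exp\Big(-\frac{cK}{\sqrt{1+\varepsilon\kappa+\kappa/n^2}}\Big)+\frac{C\sigma^2}{\mu MT}.\tag{17}$$

Let $c_1$ be a small universal constant, fixed in Case 3.

*Case 1: $M\leqslant1/c_1$.* The first phase alone gives (4).

*Case 2: $\max\{\varepsilon\kappa,\kappa/n^2\}\geqslant c_1$.* Run the first and last phases. The exponential in (17) is at most
$$e^{-cK/\sqrt{\varepsilon\kappa}}+e^{-cnK/\sqrt\kappa}\leqslant\big(1+1/\sqrt{\varepsilon\kappa}\big)^{-cK}+e^{-cN/\sqrt\kappa}.$$
Multiplying by $E_1$ gives (4).

*Case 3: $1/M$, $\varepsilon\kappa$ and $\kappa/n^2$ are all below $c_1$.* Choose $c_1$ so small that Lemma 7 applies, its factor satisfies $C\omega\leqslant\sqrt\omega\leqslant1/2$, and $\delta+12L/n^2\leqslant\mu$.

We insert a middle phase. It begins with the 16 rounds of Lemma 4, taking $\lambda=\mu/\theta$. By (11) and strong convexity, the resulting point $x$ satisfies $\mathbb E\|\nabla F(x)\|^2\lesssim\mu E_1+\bar\sigma^2$.

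Next apply Lemma 7 a total of $k=\lfloor(K'-16)/2\rfloor$ times. Here $k\geqslant2$ and $k\asymp K$. Since $F-F_*\leqslant\|\nabla F\|^2/(2\mu)$, the gap is now at most
$$E_2=C\omega^kE_1+C\bar\sigma^2/\mu.$$
We have $i_*k\asymp N/\sqrt\kappa$. Also $\varepsilon\kappa\leqslant(1+1/\sqrt{\varepsilon\kappa})^{-1}$, because $\varepsilon\kappa\leqslant1/4$. Hence
$$\omega^k\leqslant e^{-cN/\sqrt\kappa}+\big(1+1/\sqrt{\varepsilon\kappa}\big)^{-cK}+1/M.$$
So $\omega^kE_1$ is bounded by the right side of (4).

Finally run the last phase. The exponential in (17) is at most $e^{-cK}\lesssim1/K$, which turns the term $\bar\sigma^2/\mu$ into $O(\sigma^2/(\mu MT))$. □

### 5.5 Proof of Theorem 2

*Proof.* Suppose $n<\theta^{-4}$. If $K<b'$, then $N\lesssim1$, and $F(x_0)-F_*\leqslant LD^2/2$ suffices. Otherwise *Minibatch* makes $\lfloor K/b'\rfloor\asymp N$ iterations and has gap $O(LD^2/N^2+\sigma D/\sqrt{MT})$.

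Suppose $n\geqslant\theta^{-4}$. By (15), *Single* and *Dilated* have gaps of order at most
$$\frac{LD^2}{N^2}+\frac{\sigma D}{\sqrt T}\qquad\text{and}\qquad\frac{LD^2}{N^2}+\frac{\varepsilon LD^2}{K^2}+\frac{\sigma D}{\sqrt{MT}},$$
respectively. Run the method with the smaller bound. □

### 5.6 Proof of Theorem 3 and Corollary 1

It suffices to obtain each of the three terms on a separate problem, since the largest is at least a third of their sum. Terms equal to zero need no proof.

**The statistical term.** Take $F_\pm(x)=\frac{\mu_0}2(x\mp B)^2$ on $\mathbb R$, with additive $\mathcal N(0,\sigma^2)$ noise. If $\mu_0B\leqslant\sigma/(2\sqrt{MT})$, the two transcripts have Kullback–Leibler divergence at most $2MT\mu_0^2B^2/\sigma^2\leqslant1/2$.

By Pinsker's inequality, on one of the two problems the output fails to have the sign of the minimizer with probability at least $1/4$. The gap is then at least $\mu_0B^2/8$.

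- For a), take $\mu_0=\mu$ and $B^2=\min\{\Delta/\mu,\sigma^2/(4\mu^2MT)\}$.
- For b), take $B=D$ and $\mu_0=\min\{L,\sigma/(2D\sqrt{MT})\}$.

**A chain.** Given $\mu_0,\ell,B>0$, let $q\in(0,1)$ solve $(1-q)^2=4\mu_0q/\ell$. Put
$$r=\frac{B\sqrt{1-q^2}}q,\qquad\Gamma=\frac{\ell r(1-q)}4=\frac{\mu_0rq}{1-q}.$$
In this subsection $x_j$ denotes the $j$th coordinate of $x$. Define
$$F(x)=\frac{\mu_0}2\|x\|^2-\Gamma x_1+\frac\ell4\sum_{j=1}^{d-1}\psi(x_j-x_{j+1})+\frac\ell8(1-q)x_d^2.$$
Here $\psi$ is either $t^2/2$ or the Huber function, whose derivative is $t$ clipped to $[-r(1-q),r(1-q)]$.

The last two terms of $F$ together are convex and $\ell$-smooth. For both choices of $\psi$, substitution in $\nabla F=0$ shows that the minimizer has coordinates $rq^j$. Consequently,
$$\|x_*\|\leqslant B,\qquad F(0)-F_*\leqslant\Gamma rq\leqslant2\mu_0B^2,\qquad\Gamma^2=\mu_0^2B^2\sqrt{1+\ell/\mu_0}.$$
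Choose $d$ with $q^{2(d-T)}\leqslant1/2$. By strong convexity, a point supported on the first $j\leqslant T$ coordinates has $F(x)-F_*\geqslant\mu_0B^2q^{2j}/4$. Moreover,
$$q^{-1/2}=\sqrt{\mu_0/\ell}+\sqrt{1+\mu_0/\ell}\leqslant\big(1+\sqrt{\mu_0/\ell}\big)^2.$$

Let $j(x)$ be the index of the last nonzero coordinate of $x$, with $j(0)=0$. The gradient at $x$ is supported on the first $j(x)+1$ coordinates. Both oracles below draw a fresh $X\sim\mathrm{Bernoulli}(p)$ and return zero in coordinate $j(x)+1$ unless $X=1$.

In one round, the largest discovered index thus grows by at most $Y$, the maximum of $M$ independent $\mathrm{Binomial}(H,p)$ variables. Jensen's inequality gives
$$\mathbb EF(\hat x)-F_*\geqslant\tfrac14\mu_0B^2\big(1+\sqrt{\mu_0/\ell}\big)^{-8K\mathbb EY}.\tag{18}$$
Bounding the maximum by the sum, and using $\mathbb Ee^{tY}\leqslant M\exp(e^tHp)$, we get
$$\mathbb EY\leqslant\min\Big\{MHp,\ \frac{\ln M+e^tHp}t\Big\}\qquad\text{for all }t>0.\tag{19}$$

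**The optimization term.** Take $\psi(t)=t^2/2$, so that $R=0$. Let $\ell=L/2$, $p=1/(1+\rho)$ and $G(x)=(X/p)\nabla F(x)$. The variance is $\rho\|\nabla F(x)\|^2$. With $t=1$, (19) gives $K\mathbb EY\leqslant\chi N$.

- For a), take $\mu_0=\mu$ and $2\mu B^2=\Delta$.
- For b), take $\mu_0=\ell/(1+\chi N)^2$ and $B=D$.

In both cases $\mu_0+\ell\leqslant L$, and (18) gives the required term.

**The communication term.** Take the Huber function, and let $R$ be the last two terms of $F$. The oracle returns $\nabla F(x)$ with coordinate $j(x)+1$, if there is one, multiplied by $X/p$. That coordinate of the gradient is at most $\Gamma$ in absolute value, so the variance is at most $\Gamma^2/p$.

Let $(U,\chi')$ be either $(1,\chi)$ or $(\sqrt M,3)$. Put $p=1/(UH)$ and $K_1=\chi'K$. With $t=1+\ln U$, (19) gives $K\mathbb EY\leqslant K_1$. If $\ell\leqslant\mu_0K_1^2$, the variance is at most $2U\chi'T\mu_0^2B^2$.

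For a), choose
$$\mu_0=\mu,\qquad\ell=\min\{\delta/2,\mu K_1^2\},\qquad2\mu B^2=\min\Big\{\Delta,\frac{\sigma^2}{U\chi'\mu T}\Big\}.$$
The last factor in (18) is then at least $e^{-8}(1+1/\sqrt{\varepsilon\kappa})^{-16K_1}$.

For b), choose
$$B=D,\qquad\mu_0=\min\Big\{\frac\delta{2K_1^2},\frac\sigma{D\sqrt{2U\chi'T}}\Big\},\qquad\ell=\mu_0K_1^2.$$
The last factor in (18) is then at least $e^{-8}$.

In both cases $\ell\leqslant\delta$, $\mu_0+\ell\leqslant L$, and the variance is at most $\sigma^2$. The first choice of $(U,\chi')$ completes a) and b), and the second gives c). □

*Proof of Corollary 1.* For large $T$, the first terms of (4) and (5) are below the statistical terms, by (3). Taking $K\geqslant CK_*$ does the same for the last terms.

For the converse, use Theorem 3c. If $\mu>0$ and $T\geqslant\sigma^2/(\mu\Delta)$, it gives
$$\big(1+1/\sqrt{\varepsilon\kappa}\big)^{CK}\geqslant c\sqrt M/C_1\geqslant M^{1/4}.$$
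If $\mu=0$, it gives
$$c\min\Big\{\frac{\varepsilon LD^2}{K^2},\frac{\sigma D}{M^{1/4}\sqrt T}\Big\}\leqslant\frac{C_1\sigma D}{\sqrt{MT}}.$$
For $M\geqslant CC_1^4$, only the first entry of the minimum can satisfy this inequality. Solving for $K$ in each case, and using $K\geqslant1$, gives $K=\Omega(K_*)$. □

### 5.7 Proof of Theorem 4

*Proof.* Put $\delta_*=\varepsilon_*L=\min\{\delta,\delta^2/\mu\}$, so that $\delta^2\leqslant L\delta_*$. Fix a time and omit its index. Write $\operatorname{avg}$ for the mean over devices, and set
$$g^m=\nabla F(x^m),\qquad\bar g=\operatorname{avg}g^m,\qquad E=F(\bar x)-F_*,$$
$$V=\operatorname{avg}\|x^m-\bar x\|^2,\qquad\Sigma=\operatorname{avg}\|g^m-\bar g\|^2,\qquad Y=\operatorname{avg}\langle x^m-\bar x,g^m-\bar g\rangle.$$
Express the last three quantities as sums over pairs of devices. Cocoercivity and strong monotonicity of $\nabla F$ then give $Y\geqslant\max\{\Sigma/L,\mu V\}$.

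By (6), $\|\bar g-\nabla F(\bar x)\|\leqslant\delta\sqrt V$. Hence
$$\|\bar g\|^2\leqslant4LE+2L\delta_*V.\tag{20}$$

We also claim that
$$\langle\bar x-x_*,\bar g\rangle\geqslant E-\tfrac12\delta_*V.\tag{21}$$
Convexity and smoothness of $R$ give
$$\langle\bar x-x_*,\nabla R(x^m)\rangle\geqslant R(\bar x)-R(x_*)-\tfrac\delta2\|x^m-\bar x\|^2.$$
Averaging and adding the convexity inequality for $Q$ at $\bar x$ proves (21) with $\delta$ in place of $\delta_*$. If $\mu>0$, we can instead absorb the bias into strong convexity, as Yuan and Ma (2020) do for a Lipschitz Hessian:
$$\langle\bar x-x_*,\bar g\rangle\geqslant E+\tfrac\mu2\|\bar x-x_*\|^2-\delta\sqrt V\|\bar x-x_*\|\geqslant E-\frac{\delta^2}{2\mu}V.$$
This proves (21).

Let $\beta\in[1/M,2]$. Synchronization preserves $\bar x$ and sets $V$ to zero. So for any step, conditionally on the past,
$$\begin{aligned}\mathbb E\big[\|\bar x^+-x_*\|^2+\beta V^+\big]\leqslant{}&\|\bar x-x_*\|^2-2\gamma\langle\bar x-x_*,\bar g\rangle+\gamma^2\|\bar g\|^2+\beta(V-2\gamma Y+\gamma^2\Sigma)\\&+\gamma^2\big(\tfrac1M+\beta\big)\big(\sigma^2+\rho\|\bar g\|^2+\rho\Sigma\big).\end{aligned}$$
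Use $1/M+\beta\leqslant\min\{3,2\beta\}$, the bounds (20) and (21), and $\gamma^2(1+2\rho)\Sigma\leqslant\gamma Y$. The right side is at most
$$\|\bar x-x_*\|^2-\gamma E+\big(\beta(1-\gamma\mu)+\tfrac32\gamma\delta_*\big)V+2\beta\gamma^2\sigma^2.\tag{22}$$

We now choose weights $\beta_t$ such that $\Psi_t=\|\bar x_t-x_*\|^2+\beta_tV_t$ satisfies
$$\mathbb E\Psi_{t+1}\leqslant\mathbb E\big[\Psi_t-\gamma E_t-\tfrac{\gamma\mu}2\beta_tV_t\big]+2\gamma^2\sigma^2\phi.\tag{23}$$

*If $2\gamma\delta_*(H-1)\leqslant1$,* take $\beta_t=1/M+2\gamma\delta_*\cdot((-t)\bmod H)$, so that $\beta_t\leqslant\phi\leqslant2$. Apply (22) with $\beta=\beta_{t+1}$. When $H$ divides $t$, we have $V_t=0$. Otherwise $\beta_t=\beta_{t+1}+2\gamma\delta_*$, and $\gamma\mu\leqslant1/4$ gives
$$\beta_{t+1}(1-\gamma\mu)+\tfrac32\gamma\delta_*\leqslant(1-\tfrac{\gamma\mu}2)\beta_t.$$
In both cases (23) holds.

*If $2\gamma\delta_*(H-1)>1$,* then $\phi\geqslant1$. Take $\beta_t=1$, so that $\Psi_t=\operatorname{avg}\|x_t^m-x_*\|^2$. By cocoercivity and $\gamma L(1+\rho)\leqslant1$, a local step changes $\|x^m-x_*\|^2$ in expectation by at most
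$$-\gamma\langle g^m,x^m-x_*\rangle+\gamma^2\sigma^2.$$
The mean of these inner products is at least $E+\mu V/2$, and synchronization does not increase $\Psi$. Again (23) holds.

Since $E_t\geqslant\frac\mu2\|\bar x_t-x_*\|^2$, inequality (23) gives
$$\mathbb E\Psi_{t+1}\leqslant(1-\tfrac{\gamma\mu}2)\,\mathbb E\Psi_t+2\gamma^2\sigma^2\phi.$$
Unrolling this proves the first bound. Summing (23) over $t<T$ and applying Jensen's inequality proves the second. □
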